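# Generic Linear Convergence of Entropic Metric Alignment to Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropic Gromov-Wasserstein (GW) algorithm of Solomon, Peyré, Kim and Sra matches two finite domains by repeated Sinkhorn projection. Their main result shows that, for small steps, the iterates converge to a critical point. It gives no rate and does not distinguish minima from saddles. We address both questions, assuming exact projections and a step restriction weaker than theirs.

For every pair of finite domains and all but finitely many values of the regularizer, convergence is linear from every initial guess. With a constant step, the limit is then a strict local minimizer for almost every initial guess. Suppose further that both domains have at least three points, that their distance matrices avoid a proper algebraic set, and that the steps are drawn at random from an arbitrarily short admissible interval. Then, again for all but finitely many regularizers, the limit is almost surely a strict local minimizer from *every* initial guess that is not already critical, including the default uniform coupling. Finally, the full-step iteration on arbitrary finite domains converges to a fixed point or a cycle of length two, linearly for all but finitely many regularizers.

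**Keywords:** Gromov-Wasserstein, matching, entropy, linear convergence, saddle points

## 1 Introduction

A soft correspondence between two geometric domains can be computed from their distance matrices alone by minimizing an entropically regularized GW objective. Solomon et al. [2016] proposed a short algorithm for this task. It depends on a regularizer $\alpha$ and a step $\eta$, and each iteration rescales one matrix to have prescribed marginals.

The objective is nonconvex, so a user needs to know what kind of point the algorithm returns and how fast it gets there. The introduction of [Solomon et al. 2016] describes the output as a local minimum for any initial guess. Its Proposition 1 proves less: convergence to a critical point, for small $\eta$, with no rate. The difference is real. Even for two-point domains, an open set of initial guesses can lead to a point that is not a local minimum (§4).

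Standard arguments close such a gap by assuming that the critical points are nondegenerate and that the initial guess is random. Neither assumption is satisfactory here. Nondegeneracy cannot be checked before the critical points are known, and the algorithm always starts from the uniform coupling.

We show that degeneracy is confined to finitely many values of $\alpha$, whatever the domains. We then show that, for generic domains, randomness in the scalar step can replace randomness in the initial guess. This holds although the gradient is exact and each step is random in only one of $(n_0-1)(n-1)$ dimensions, where $n_0$ and $n$ are the sizes of the domains.

**Contributions.** All results concern finite domains and exact projections. The first two assume the step condition (4) below, which allows $\eta=1$ for metrics of negative type. We prove:

- linear convergence from every initial guess, for arbitrary domains and all but finitely many $\alpha$, with a strict local minimizer as the limit for almost every initial guess when the step is constant (Proposition 1);
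- almost sure convergence to a strict local minimizer from every non-critical initial guess, for generic domains with at least three points, random steps, and all but finitely many $\alpha$ (Proposition 2);
- convergence to a fixed point or a two-cycle when $\eta=1$, for arbitrary domains, at a linear rate for all but finitely many $\alpha$ (Proposition 3).

Examples show that the exceptional values of $\alpha$ and the two-cycles both occur.

## 2 Related Work

**Convergence of GW solvers.** The GW objective is due to Mémoli [2011]. Solomon et al. [2016] derive their convergence result from [Boţ et al. 2015] and leave the case $\eta=1$ open. That case is also the algorithm of Peyré et al. [2016]. For costs of conditionally negative type on compact spaces, Houry et al. [2026] show that it is monotone and that its limit points are critical. They also exhibit numerical oscillation outside that class.

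Rioux et al. [2024] give dual gradient methods for squared Euclidean costs, and Rioux et al. [2026] extend them to arbitrary finite spaces. Marks et al. [2026] treat arbitrary costs by averaging the iterates or by a dual method. In both cases they bound the smallest squared residual in $J$ iterations by $O(1/J)$.

Several of these guarantees are nonasymptotic and allow inexact projections, which ours do not. To our knowledge, however, none gives a linear rate for the iterates, or local minimality of their limit, in the nonconvex regime.

**Descent and cycles.** Our step condition comes from a relative smoothness argument in the style of Bauschke et al. [2017], and we regard that part as standard. The two-step energy used for $\eta=1$ is the one known for parallel neural network dynamics [Marcus and Westervelt 1989; Koiran 1994].

**Transcendence.** Ax's theorem [1971] was recently used to show that Gaussian mixtures have finitely many modes or critical points [Améndola and Rodriguez 2026; Okuno 2026]. Okuno credits the idea to a 2026 work of Wang. We use the same device of excluding a curve of critical points by counting transcendence degrees. Our count incorporates the marginal constraints and lets $\alpha$ vary along the curve, which gives nondegeneracy as well as finiteness.

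**Avoiding saddles.** Saddles can be avoided by random initialization [Lee et al. 2019], by noise in the unstable directions [Pemantle 1990], or by choosing both coordinates and steps at random [Chen et al. 2023]. Proposition 1(c) follows the first approach. Proposition 2 uses none of these sources of randomness except the step. The obstructions found in its proof are families of couplings that are affine both in the entries and in their logarithms. Such families are studied in information geometry [Ohara and Ishi 2018].

## 3 Matching a Pair of Domains

### 3.1 Entropic Gromov-Wasserstein Matching

The *data* are probability vectors $\mu_0\in\mathbb R^{n_0}$ and $\mu\in\mathbb R^n$ with positive entries, where $n_0,n\ge2$, and real symmetric matrices $D_0$ and $D$ of the corresponding sizes. Put $N=n_0n$. We call a position $(i,j)$ in an $n_0\times n$ matrix a *cell*.

Let $P$ be the set of matrices with positive entries, row sums $\mu_0$ and column sums $\mu$. A coupling $\pi\in P$ has density $\Gamma_{ij}=\pi_{ij}/(\mu_{0i}\mu_j)$. With the Frobenius inner product, the objective is

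$$F_\alpha(\pi)=-\tfrac12\langle\pi,D_0\pi D\rangle+\alpha\sum_{ij}\pi_{ij}\ln\Gamma_{ij}.\tag{1}$$

This is the function used in Appendix A of [Solomon et al. 2016]. Their display (6) is written differently, but the fixed points of their iteration are the critical points of (1).

One iteration with step $\eta_k$ rescales the rows and columns of the matrix with entries

$$\exp\big(\eta_k(D_0\pi_kD)_{ij}/\alpha\big)\,(\Gamma_k)_{ij}^{1-\eta_k}$$

to obtain the density $\Gamma_{k+1}$ of a coupling. An *initial guess* is any $\pi_0\in P$. The default is the uniform coupling $\mu_0\mu^\top$.

### 3.2 Logarithmic Coordinates

Let $V$ be the space of matrices with zero row and column sums, $d=(n_0-1)(n-1)$ its dimension, and $\Pi$ the orthogonal projection onto $V$. Logarithms and quotients of matrices are taken entrywise. Define self-adjoint operators on $V$ by

$$Av=\Pi(D_0vD),\qquad M(\pi)v=\Pi(v/\pi).$$

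The Hessian of $F_\alpha$ on $P$ is $H=\alpha M-A$. A critical point is *nondegenerate* if $H$ is invertible there.

The map $\pi\mapsto\theta=\Pi\ln\pi$ is an analytic diffeomorphism from $P$ onto $V$. Indeed, its derivative $M$ is positive definite, and the strictly convex function $\sum\pi_{ij}\ln\pi_{ij}-\langle\theta,\pi\rangle$ has a unique minimizer on $\overline P$, which has positive entries. Write $\pi(\theta)$ for the inverse map. The uniform coupling is $\pi(0)$.

Rescaling rows and columns does not change $\Pi\ln\pi$. The algorithm is therefore

$$\theta_{k+1}=T_{\eta_k}(\theta_k),\qquad T_\eta=\mathrm{id}-\eta g,\qquad g(\theta)=\theta-\tfrac1\alpha\Pi\big(D_0\pi(\theta)D\big).\tag{2}$$

Here $\alpha g=\Pi\nabla F_\alpha$, so the zeros of $g$ are the critical points. Its Jacobian is

$$g'=\tfrac1\alpha HM^{-1}.\tag{3}$$

This is similar to $\frac1\alpha M^{-1/2}HM^{-1/2}$. Hence it is diagonalizable over $\mathbb R$, and its eigenvalues have the same signs as those of $H$.

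### 3.3 Convergence

Let $L$ be the smallest nonnegative number such that $-A\preceq LM(\pi)$ for all $\pi\in P$. We call the steps *admissible* if they lie in an interval $I=[\eta_-,\eta_+]$ with

$$0<\eta_-\le\eta_+\le1,\qquad \eta_+<\frac{2\alpha}{\alpha+L}.\tag{4}$$

Let $\delta_0$ and $\delta$ be the differences between the largest and smallest entries of $D_0$ and $D$. For metrics, these are the diameters. Adding a constant to all entries of $D_0$ or $D$ does not change $A$, so $|\langle v,Av\rangle|\le\frac14\delta_0\delta\|v\|_1^2$. Cauchy-Schwarz gives $\|v\|_1^2\le\langle v,Mv\rangle$. Thus

$$L\le\delta_0\delta/4.$$

If both matrices are negative semidefinite on zero-sum vectors, as for metrics of negative type, then $A\succeq0$ and $L=0$.

Solomon et al. require $\eta<\alpha/(\alpha+1/c)$, where $1/c=\|\mu_0\|^2\|\mu\|^2\|D_0\|\|D\|/\min_{ij}\mu_{0i}\mu_j$. With Euclidean vector norms and spectral or Frobenius matrix norms, $1/c\ge\delta_0\delta$ for their nonnegative matrices. Every step they allow is therefore admissible.

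**Proposition 1.** *For any data there is a set $\mathcal E_1\subset(0,\infty)$ with at most $2^{O(N^2)}$ elements such that the following hold for admissible steps.*

*(a) For every $\alpha>0$, the objective has finitely many critical points. From every initial guess, the iterates converge to one of them, $\pi_*$.*

*(b) If $\alpha\notin\mathcal E_1$, all critical points are nondegenerate and $\|\pi_k-\pi_*\|=O(\rho^k)$. Here $\rho<1$ depends only on the data, $\alpha$ and $I$.*

*(c) If $\alpha\notin\mathcal E_1$ and the step is constant, then $\pi_*$ is a strict local minimizer for Lebesgue-almost every initial guess.*

The data need not be generic, so symmetric shapes and unweighted graphs are covered. The proof is in Appendix A.

Part (c) says nothing about a prescribed initial guess, such as the default one. To treat those, we must exclude symmetry. For a set $B$ of cells, let $\mathbf 1_B$ be its indicator matrix. For a partition $\mathcal P$ of the cells, put

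$$W_{\mathcal P}=\operatorname{span}\{\Pi\mathbf 1_B:B\in\mathcal P\}.$$

We call the data *generic* if they satisfy three conditions.

- **(G1)** $A$ is invertible.
- **(G2)** $\Pi(D_0\mu_0\mu^\top D)\notin W_{\mathcal P}$ whenever $W_{\mathcal P}\ne V$.
- **(G3)** $A^{-1}\Pi\mathbf 1_B$ has no zero entry whenever $\Pi\mathbf 1_B\neq0$.

These are finitely many conditions, and none involves $\alpha$ or the initial guess.

**Proposition 2.** *Let $n_0,n\ge3$ and fix the weights. Among pairs $(D_0,D)$ of symmetric matrices with zero diagonal, the non-generic ones lie in the zero set of a nonzero polynomial.*

*For generic data there is a finite set $\mathcal E_2\supseteq\mathcal E_1$ with the following property. Let $\alpha\notin\mathcal E_2$, and draw the steps independently and uniformly from an interval satisfying (4) with $\eta_-<\eta_+$. Then, from every initial guess that is not a critical point, the iterates converge almost surely, at a linear rate, to a strict local minimizer. The uniform coupling is not a critical point for such data.*

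Metrics have nonempty interior among symmetric matrices with zero diagonal, so almost every pair of metrics is generic.

The proof, in Appendix B, has two parts. First, random steps can lead to a nondegenerate saddle only if all points reachable from the initial guess lie in the *tangent space* of its stable manifold. Second, the affine hull of the reachable points is always a translate of some $W_{\mathcal P}$. Genericity then forces this hull to be all of $V$.

**The full step.** If $L<\alpha$, Proposition 1 covers $\eta=1$. The next result, proved in Appendix C, needs no such condition.

**Proposition 3.** *Let $\eta_k\equiv1$. For any data, any $\alpha>0$ and any initial guess, the sequences $\pi_{2k}$ and $\pi_{2k+1}$ converge. For fixed data and $\alpha$, only finitely many pairs of limits are possible.*

*For all $\alpha$ outside a finite set depending on the data, both sequences converge linearly. For these $\alpha$ and almost every initial guess, the limit is either a strict local minimizer or an attracting cycle of length two.*

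### 3.4 Parameter Selection

Solomon et al. observe phase transitions as $\alpha$ varies and suggest following a solution by warm starts. Proposition 1 limits what can happen along such a path.

By (2), critical points satisfy $\|\theta\|\le C/\alpha$, where $C$ depends only on the data. The implicit function theorem then shows that, on each component of $(0,\infty)\setminus\mathcal E_1$, they form finitely many disjoint analytic branches. Along each branch the number of negative Hessian eigenvalues is constant. A branch of minima can therefore end or lose stability only at one of the finitely many values in $\mathcal E_1$.

## 4 Examples

The first two examples use two-point domains at unit distance. There $L=0$, so any constant $\eta\in(0,1]$ is admissible. Put $e=(1,-1)^\top$.

**Sublinear convergence.** Take uniform weights and write $\theta=s\,ee^\top$. Then $\pi=\frac14(\mathbf 1\mathbf 1^\top+\tanh(s)\,ee^\top)$, and (2) becomes

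$$s_{k+1}=(1-\eta)s_k+\frac{\eta}{4\alpha}\tanh s_k.$$

At $\alpha=1/4$, every orbit with $s_0>0$ decreases to zero, and $s_{k+1}=s_k-\eta s_k^3/3+O(s_k^5)$. Hence $s_k\sim(2\eta k/3)^{-1/2}$. The exceptional set is thus needed in Proposition 1(b).

For $\alpha<1/4$, the default guess $s_0=0$ is a fixed point and a local maximizer. So "almost every" is needed in Proposition 1(c).

**A limit that is not a minimum.** Take $\mu_0=\mu=(1/3,2/3)$, and let $x\in(0,1/3)$ be the common off-diagonal entry of $\pi$. Then

$$F_\alpha'(x)=1-4x+\alpha\psi(x),\qquad \psi(x)=\ln\frac{x^2}{(1/3-x)(2/3-x)}.$$

The function $(1-4x)\psi'+4\psi$ equals $4\ln(9/5)>0$ at $x=1/4$ and tends to $-\infty$ as $x\to1/3$. Let $x_*\in(1/4,1/3)$ be a root, and set $\alpha=4/\psi'(x_*)$. Then $F_\alpha'(x_*)=F_\alpha''(x_*)=0$.

On $(1/4,1/3)$ we have $\psi''>-32+144>0$. Thus $F_\alpha'>0$ on this interval except at $x_*$, and $x_*$ is not a local minimizer. The iteration reads

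$$\psi(x_{k+1})=(1-\eta)\psi(x_k)+\tfrac\eta\alpha(4x_k-1)=\psi(x_k)-\tfrac\eta\alpha F_\alpha'(x_k).$$

This map is increasing, fixes $x_*$, and lowers every point of $(x_*,1/3)$. All these points converge to $x_*$. The exceptional set is therefore needed in Proposition 1(c) as well.

**An attracting cycle.** Match the graph $K_{3,3}$, with its shortest-path metric, to two points at unit distance. Use uniform weights and $\eta=1$. Let $\sigma\in\{\pm1\}^6$ indicate the bipartition. Then $D_0\sigma=\sigma$, and the other eigenvalues of $D_0$ on zero-sum vectors equal $-2$. In particular $\|A\|=2$.

At $\theta=t\,\sigma e^\top$ we have

$$\pi=\tfrac1{12}\big(\mathbf 1\mathbf 1^\top+\tanh(t)\,\sigma e^\top\big),\qquad M=12\cosh^2(t)\,\mathrm{Id},$$

and the iteration sends $t$ to $-\tanh(t)/(12\alpha)$. For $\alpha=\tanh(t)/(12t)$, the points $\pm\theta$ form a cycle. At both points $\|T_1'\|=4t/\sinh 2t$, which is less than one for $t\ge2$. So there is an attracting two-cycle for every $\alpha\le1/25$.

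## 5 Extensions

The proofs of Propositions 1 and 3 do not use the product form of $D_0\pi D$. They apply to $q(\pi)+\alpha\sum\pi_{ij}\ln\pi_{ij}$ for any quadratic polynomial $q$. One replaces $D_0\pi D$ by $-\nabla q(\pi)$ in (2), and takes $-A$ to be the Hessian of $q$ on $V$. This covers the weighted distances and the symmetry-breaking term of [Solomon et al. 2016, §§5.3–5.4].

The same proofs cover the stencils of their §5.2, provided some coupling is positive on exactly the allowed cells. In that case $P$ and $V$ are restricted to those cells. We make no genericity claim for these variants.

## 6 Discussion and Conclusion

For generic domains and all but finitely many regularizers, a small amount of randomness in an admissible step gives the guarantee one would hope for: a local minimum from every non-critical initial guess. For arbitrary finite domains, linear convergence survives, and it fails for at most finitely many regularizers.

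The results have limits. The rates are asymptotic and do not bound the time spent near saddles. We bound the size of $\mathcal E_1$ but do not locate it. Genericity is measured among all distance matrices, and we have not verified it within smaller families such as point clouds in $\mathbb R^3$. Finally, we do not know whether a single randomly chosen constant step suffices in Proposition 2.

## A Proof of Proposition 1

### A.1 Critical points

We use three published results.

- **Ax's theorem** [1971, Theorem 3]. Let $f_1,\dots,f_r$, with $r\ge1$, be real analytic functions on an interval, and suppose no nontrivial rational combination of them is constant. Then $\mathbb R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.
- **Analytic cell decomposition** [Wilkie 1996; van den Dries and Miller 1994]. A set definable in the real exponential field is a finite union of analytic cells. If infinite, it contains a nonconstant analytic arc.
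- **Khovanskii's bound** [1991; Gabrielov and Vorobjov 2004, Corollary 3.3]. The common zero set in $\mathbb R^m$ of finitely many polynomials of degree at most $\beta$ in $y_1,\dots,y_m,e^{y_1},\dots,e^{y_m}$ has at most $2^{O(m^2)}\beta^{O(m)}$ connected components.

We state the next lemma for a general affine slice, since Appendix C needs it on $P\times P$. We write $x^z=\prod_i x_i^{z_i}$.

**Lemma 1.** *Let $V\subset\mathbb R^N$ be a nonzero subspace orthogonal to $\mathbf 1$, let $P=(x^\circ+V)\cap\mathbb R^N_{>0}$, and let $q$ be a quadratic polynomial. For each $\alpha>0$, the function $q(x)+\alpha\sum x_i\ln x_i$ has finitely many critical points on $P$. There are at most $2^{O(N^2)}$ pairs $(x,\alpha)$ for which $x$ is a degenerate critical point.*

*Proof.* Put $\ell=\ln x$. A point is critical when

$$\langle v,\ell\rangle=-\langle v,\nabla q(x)\rangle/\alpha\qquad\text{for all }v\in V.\tag{5}$$

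Let $(x(t),\alpha(t))$ be a nonconstant analytic arc of solutions. We work in the field of fractions of analytic functions of $t$, and claim that $\alpha$ *is transcendental over $\mathbb R(x)$*.

Let $Z$ be the lattice of $z\in\mathbb Z^N$ for which $\langle z,\ell\rangle$ is constant. Put

$$W=Z^\perp,\qquad r=\dim W,\qquad s=\dim(W\cap V^\perp).$$

If $r=0$, then $x$ is constant and $\alpha$ is not, so the claim holds. Otherwise, the $\ell_i$ span a rational space of dimension $r\geq 1$ modulo constants. Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\alpha,\ell)\ge r+1.\tag{6}$$

By (5) and the definition of $Z$, we have $\langle v,\ell\rangle\in\mathbb R(x,\alpha)$ for all $v\in V+W^\perp$. This subspace has codimension $s$. Thus adjoining $\ell$ to $\mathbb R(x,\alpha)$ raises the transcendence degree by at most $s$.

Next, $x$ satisfies the equations $x^z=\text{const}$ for $z\in Z$, and $\langle u,x\rangle=\text{const}$ for $u\in W\cap V^\perp$. At any $t$, their gradients span

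$$\{z/x:z\in W^\perp\}+(W\cap V^\perp).$$

The sum is direct. Indeed, if $z/x=u$ with $z\in W^\perp$ and $u\in W$, then $0=\langle z,u\rangle=\sum z_i^2/x_i$, so $z=0$. The Jacobian of these equations therefore has rank at least $N-r+s$. By the Jacobian criterion, $\operatorname{trdeg}_{\mathbb R}\mathbb R(x)\le r-s$.

If $\alpha$ were algebraic over $\mathbb R(x)$, the left side of (6) would be at most $(r-s)+s=r$. This proves the claim.

The critical set for fixed $\alpha$ is definable. If it were infinite, it would contain a nonconstant arc with constant $\alpha$, contradicting the claim.

The set of degenerate pairs is also definable. Along an arc in this set, $\det(\alpha M(x)-A)=0$, where $-A$ is the Hessian of $q$ on $V$. This is a polynomial equation for $\alpha$ over $\mathbb R(x)$, with leading coefficient $\det M(x)>0$. The claim again excludes a nonconstant arc, so the set is finite.

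Finally, clear denominators and use $\ell$ and $\ln\alpha$ as variables. The degenerate pairs then form a zero set as in Khovanskii's bound, with $m=N+1$ and $\beta=O(N^2)$. Each point of a finite set is a component, which gives the count. ∎

On $P$, the entropy term in (1) differs from $\alpha\sum\pi_{ij}\ln\pi_{ij}$ by a constant, so the lemma applies. Let $\mathcal E_1$ be the set of $\alpha$ occurring in a degenerate pair.

### A.2 Convergence of the iterates

Consider one step from $\pi$ to $\pi'$, and put $\Delta=\pi'-\pi$. Write $K_1=\mathrm{KL}(\pi'|\pi)$ and $K_2=\mathrm{KL}(\pi|\pi')$. By (2),

$$\langle\nabla F_\alpha(\pi),\Delta\rangle=-\tfrac\alpha\eta\langle\theta'-\theta,\Delta\rangle=-\tfrac\alpha\eta(K_1+K_2).$$

Expanding (1) about $\pi$ gives

$$F_\alpha(\pi)-F_\alpha(\pi')=\alpha\big(\tfrac1\eta-1\big)K_1+\tfrac\alpha\eta K_2+\tfrac12\langle\Delta,A\Delta\rangle.$$

The divergences $K_1$ and $K_2$ are the integrals of $\langle\Delta,M(\pi+t\Delta)\Delta\rangle$ over $[0,1]$ with weights $1-t$ and $t$. So $K=\min(K_1,K_2)$ satisfies $K\ge\frac12\|\Delta\|_1^2$ and $-\frac12\langle\Delta,A\Delta\rangle\le LK$. Since $\eta\le\eta_+\le1$,

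$$F_\alpha(\pi)-F_\alpha(\pi')\ge\tfrac12\Big(\frac{2\alpha}{\eta_+}-\alpha-L\Big)\|\Delta\|_1^2.$$

The coefficient is positive by (4), and $F_\alpha$ is bounded below. Hence $\pi_{k+1}-\pi_k\to0$.

By (2), $\theta_{k+1}$ is a convex combination of $\theta_k$ and a point of a fixed bounded set. Thus $(\theta_k)$ is bounded, and the $\pi_k$ stay in a compact subset of $P$. It follows that $\theta_{k+1}-\theta_k\to0$ and $g(\theta_k)\to0$.

The set of limit points of a bounded sequence with vanishing increments is connected. Here it lies in the finite critical set, so it is a single point. This proves (a).

### A.3 Orbits near a critical point

The next lemma is a stable manifold theorem with variable steps. We include the usual contraction proof because we need analytic dependence on the steps, and because $T_\eta$ need not be invertible.

Let $g$ be any real analytic map near $0$ with $g(0)=0$. Suppose $\Lambda=g'(0)$ is diagonalizable over $\mathbb R$, and that its eigenvalues satisfy $\lambda\ne0$ and $\eta_+\lambda<2$. Let $V^s$ and $V^u$ be the sums of the eigenspaces with $\lambda>0$ and $\lambda<0$. Write $\theta=(x,y)\in V^s\oplus V^u$, and use the maximum norm in an eigenbasis.

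**Lemma 2.** *There are a closed ball $\mathcal B$ about $0$ and $\rho<1$ with the following properties for every step sequence $\omega=(\eta_k)\in I^{\mathbb N}$.*

*(i) The orbit of $(x,y)\in\mathcal B$ stays in $\mathcal B$ if and only if $y=\varphi_\omega(x)$. The function $\varphi_\omega$ is analytic on the open ball, and $\varphi_\omega(x)=O(|x|^2)$.*

*(ii) Such an orbit satisfies $|\theta_{k+1}|\le\rho|\theta_k|$.*

*(iii) For fixed $x$ and fixed $\eta_K,\eta_{K+1},\dots$, the value $\varphi_\omega(x)$ is analytic in $(\eta_0,\dots,\eta_{K-1})$ on a neighborhood of $I^K$.*

*Proof.* Write $g=\Lambda+h$, with $h(\theta)=O(|\theta|^2)$. Choose a bounded complex neighborhood $\mathcal O$ of $I$ and numbers $a<1<b$ such that, for $\eta\in\mathcal O$,

$$|1-\eta\lambda|\le a\ \text{ if }\lambda>0,\qquad |1-\eta\lambda|\ge b\ \text{ if }\lambda<0.$$

Fix $0<\varepsilon<\min(1-a,b-1)$. Choose a closed complex polydisc of radius $r_0$ near which $h$ is holomorphic and on which $\eta h$ is $\varepsilon$-Lipschitz for all $\eta\in\mathcal O$. Let $\mathcal B$ be its real part.

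Given $|\xi|\le r_0$ and steps in $\mathcal O$, map a sequence $(x_k,y_k)_{k\ge0}$ in the polydisc to the sequence

$$\begin{aligned}\tilde x_0&=\xi,\\ \tilde x_{k+1}&=(1-\eta_k\Lambda)x_k-\eta_kh^s(x_k,y_k),\\ \tilde y_k&=(1-\eta_k\Lambda)^{-1}\big(y_{k+1}+\eta_kh^u(x_k,y_k)\big).\end{aligned}$$

This map is a contraction in the supremum norm, with constant $\max(a+\varepsilon,(1+\varepsilon)/b)<1$. It preserves the sequences of norm at most $r$ whenever $|\xi|\le r\le r_0$. Its fixed points are exactly the orbits in the polydisc with $x_0=\xi$. There is therefore a unique such orbit, and it satisfies $\sup_k|\theta_k|\le|\xi|$. Define $\varphi_\omega(\xi)=y_0$.

The iterates of the contraction, started at the zero sequence, are holomorphic in $\xi$ and in any finite set of steps. They are real for real arguments and converge uniformly. This gives the analyticity statements.

The equation for $y_k$ gives $b\sup_k|y_k|\le\sup_k|y_k|+C|\xi|^2$, so $\varphi_\omega(\xi)=O(|\xi|^2)$. Applying the bound $\sup_k|\theta_k|\le|x_0|$ to the shifted orbit gives $|\theta_{k+1}|\le|x_{k+1}|\le(a+\varepsilon)|\theta_k|$. ∎

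Now let $\alpha\notin\mathcal E_1$. By (3), the eigenvalues of $g'$ at a critical point are nonzero and at most $(\alpha+L)/\alpha$. By (4), Lemma 2 applies at each of the finitely many critical points. A convergent orbit eventually stays in the ball about its limit. This proves (b).

### A.4 Almost every initial guess

Fix $\eta$ and write $T=T_\eta$. Consider a critical point at which $H$ is not positive definite. There $V^u\ne0$, so the graph in Lemma 2 has measure zero. Every orbit converging to this point eventually lies on the graph. It remains to pull this null set back under the iterates of $T$.

Suppose $\eta<1$. Then

$$T'=(1-\eta)\mathrm{Id}+\tfrac\eta\alpha AM^{-1}.$$

Let $\pi$ tend to a vertex of $\overline P$. No nonzero $v\in V$ vanishes on all cells where that vertex is zero, since otherwise the vertex could be moved by small multiples of $\pm v$. Hence $\langle v,Mv\rangle\to\infty$ uniformly over unit vectors, and $\det T'\to(1-\eta)^d\ne0$.

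The analytic function $\det T'$ therefore vanishes only on a null set. Off that set, $T$ is a local diffeomorphism. So preimages of null sets are null.

Suppose $\eta=1$. Then $T$ maps $V$ into an affine space $\mathcal U$ parallel to $\operatorname{ran}A$, and $T'=AM^{-1}/\alpha$ is injective on $\operatorname{ran}A$. Indeed, if $v\in\operatorname{ran}A$ and $M^{-1}v\in\ker A$, then $\langle v,M^{-1}v\rangle=0$, so $v=0$. Thus $T:V\to\mathcal U$ and $T:\mathcal U\to\mathcal U$ are submersions.

Eigenvectors of $T'$ with nonzero eigenvalue lie in $\operatorname{ran}A$, so $V^u\subset\operatorname{ran}A$. Lemma 2, applied within $\mathcal U$, gives a graph that is null in $\mathcal U$. Its preimages under these submersions are null.

In both cases, take the union over all iterates and over the finitely many critical points in question. Outside the resulting null set, the limit has $H\succ0$. This proves (c). ∎

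## B Proof of Proposition 2

For $\theta_0\in V$, let $R_k$ be the set of points $T_{\eta_{k-1}}\circ\cdots\circ T_{\eta_0}(\theta_0)$ with *arbitrary real* steps. Zero steps are allowed, so $R_k\subset R_{k+1}$. Put $R=\bigcup_kR_k$, and let $X$ be the affine hull of $R$.

### B.1 Random steps near a saddle

**Lemma 3.** *Let $\theta_*$ be a nondegenerate critical point, and draw the steps as in Proposition 2. If $\theta_k\to\theta_*$ with positive probability, then $X\subset\theta_*+V^s$.*

*Proof.* Translate $\theta_*$ to $0$ and use the notation of Lemma 2. Let $S$ be the set of points whose orbits stay in $\mathcal B$ for *every* sequence in $I^{\mathbb N}$. Then $T_\eta(S)\subset S$ for all $\eta\in I$.

*Step 1: a point whose orbit stays in $\mathcal B$ with positive probability belongs to $S$.*

Let $\Omega\subset I^{\mathbb N}$ be the set of sequences that keep the orbit of $(x,y)$ in $\mathcal B$. It is closed in the product topology. Fix $K$. By Fubini's theorem, there is a tail $(\eta_K,\eta_{K+1},\dots)$ such that $\varphi_\omega(x)=y$ for a set of initial segments of positive measure in $I^K$. By Lemma 2(iii), this equality holds for all initial segments in $I^K$ with that tail. Since $K$ is arbitrary, $\Omega$ is dense. Hence $\Omega=I^{\mathbb N}$.

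*Step 2: near $0$, the set $S$ lies in $V^s$.*

Work in the Noetherian local ring of real analytic germs at $0$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal of germs that vanish on $S$ near $0$. For $\eta\in I$, composition with $T_\eta$ preserves both $\mathfrak a$ and $\mathfrak m$.

Let $f$ be one of the linear coordinates of $y$. For any fixed $\omega$, the set $S$ lies on the graph of $\varphi_\omega$. By Lemma 2(i), $f\in\mathfrak a+\mathfrak m^2$.

Suppose $f\in\mathfrak a+\mathfrak m^\nu$ for some $\nu\ge2$, and put $\mathfrak b=\mathfrak a+\mathfrak m^{\nu+1}$. We show that $f\in\mathfrak b$. Let $J$ be the finite-dimensional space of homogeneous polynomials of degree $\nu$ that lie in $\mathfrak b$. For every homogeneous polynomial $p$ of degree $\nu$,

$$p\circ T_\eta\equiv p\circ(1-\eta\Lambda)\pmod{\mathfrak m^{\nu+1}}.$$

The right side is a polynomial in $\eta$ whose coefficient of $\eta^\nu$ is $(-1)^\nu p\circ\Lambda$. If a polynomial in $\eta$ takes values in $\mathfrak b$ for all $\eta\in I$, then all its coefficients lie in $\mathfrak b$. So $p\mapsto p\circ\Lambda$ maps $J$ into $J$. Since $\Lambda$ is invertible, it maps $J$ onto $J$.

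Choose a homogeneous $p$ of degree $\nu$ with $f-p\in\mathfrak b$. Compose with $T_\eta$. As $f$ is linear,

$$f-\eta\,f\circ g-p\circ(1-\eta\Lambda)\in\mathfrak b\qquad\text{for all }\eta\in I.$$

The first two terms are affine in $\eta$, whereas $\nu\ge2$. The coefficient of $\eta^\nu$ therefore gives $p\circ\Lambda\in J$. Hence $p\in J$, and $f\in\mathfrak b$.

By induction and Krull's intersection theorem, $f\in\bigcap_\nu(\mathfrak a+\mathfrak m^\nu)=\mathfrak a$. Thus $y=0$ on $S\cap\mathcal B'$ for some smaller ball $\mathcal B'$.

*Step 3: return to the initial guess.*

For every sufficiently large $K$, the event that $\theta_k\in\mathcal B'$ for all $k\ge K$ has positive probability. By Fubini's theorem and Step 1, $\theta_K\in S\cap\mathcal B'$ for a set of $(\eta_0,\dots,\eta_{K-1})$ of positive measure. By Step 2, $y(\theta_K)=0$ on that set.

The map $g$ is analytic on all of $V$, so $y(\theta_K)$ is an analytic function of the steps on $\mathbb R^K$. It therefore vanishes identically. Thus $R_K\subset V^s$ for all large $K$, and $X\subset V^s$. ∎

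### B.2 The hull of the reachable points

**Lemma 4.** *Suppose $A$ is invertible. For every $\alpha>0$ and $\theta_0\in V$, there is a partition $\mathcal P$ of the cells with $X=\theta_0+W_{\mathcal P}$. Moreover, for every $\pi\in\pi(X)$:*

*(i) $\Pi(D_0\pi D)/\alpha\in X$;*

*(ii) for every $u\in A^{-1}W_{\mathcal P}$, the quotient $u/\pi$ is constant on each block of $\mathcal P$.*

*Proof.* Let $V_{\mathbb Z}$ be the lattice of integer matrices in $V$, which has rank $d$. Put

$$Z_k=\{z\in V_{\mathbb Z}:\langle z,g(\theta)\rangle=0\text{ for all }\theta\in R_k\}.$$

These lattices decrease, and each is the intersection of $V_{\mathbb Z}$ with a linear subspace. They therefore stabilize at some $Z=Z_K$. Put $W=V\cap Z^\perp$ and $r=\dim W$. Every increment of an orbit lies in $W$, so

$$X\subset\theta_0+W.\tag{7}$$

For each $z\in V_{\mathbb Z}\setminus Z$, the quantity $\langle z,g(\theta_K)\rangle$ is a nonzero analytic function of the $K$ steps. Countably many such functions have a common point where none vanishes. So there is $\bar\theta\in R_K$ such that, with $w=g(\bar\theta)$, the homomorphism $z\mapsto\langle z,w\rangle$ on $V_{\mathbb Z}$ has kernel exactly $Z$.

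The line $\bar\theta+\mathbb Rw$ lies in $R$. Consider the curve $p(t)=\pi(\bar\theta+tw)$. Let $Y$ be its affine hull, and let $U\subset V$ be the direction space of $Y$.

*The dimension of $Y$.* We have $\Pi(D_0p(t)D)/\alpha=T_1(\bar\theta+tw)\in R$. Taking affine hulls gives

$$\Pi(D_0YD)/\alpha\subset X.\tag{8}$$

By (7), $AU\subset W$. Since $A$ is invertible, $\dim Y\le r$.

For the reverse inequality, note that for $z\in V_{\mathbb Z}$,

$$p(t)^z=e^{\langle z,\bar\theta\rangle}e^{t\langle z,w\rangle}.\tag{9}$$

The numbers $\langle z,w\rangle$ span a rational space of dimension $r$. Exponentials with rationally independent exponents are algebraically independent, because their monomials are exponentials with distinct exponents. So the entries of $p(t)$ generate a field of transcendence degree at least $r$ over $\mathbb R$.

The same field is generated by $\dim Y$ affine coordinates on $Y$, evaluated along the curve. Hence $\dim Y=r$, and these coordinates are algebraically independent. In particular, a polynomial that vanishes on the curve vanishes on $Y$. We also obtain $AU=W$, and then (7) and (8) give $X=\theta_0+W$.

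*The image of $Y$.* For $z\in Z$, equation (9) gives $p(t)^z=e^{\langle z,\theta_0\rangle}$. After clearing denominators, this identity extends to $Y$:

$$\pi^z=e^{\langle z,\theta_0\rangle}\qquad\text{for all }\pi\in Y\cap P,\ z\in Z.\tag{10}$$

Thus the diffeomorphism $\pi\mapsto\Pi\ln\pi$ sends $Y\cap P$ into $X$. The image is nonempty and closed. It is also open in $X$, since both have dimension $r$. Therefore $\pi(X)=Y\cap P$, and (8) gives (i). Comparing tangent spaces gives

$$W=\{\Pi(u/\pi):u\in U\}\qquad\text{for all }\pi\in Y\cap P.\tag{11}$$

*The partition.* Put two cells $c,c'$ in the same block when $\pi_c/\pi_{c'}$ is constant on $Y\cap P$. Differentiating $\ln(\pi_c/\pi_{c'})$ along $u\in U$ shows that $u/\pi$ is constant on blocks. By (11), $W\subset W_{\mathcal P}$.

Each entry $\pi_c$ is a nonzero polynomial of degree at most one on $Y$. The nonconstant entries are irreducible, and two of them are proportional exactly when they belong to the same block. By unique factorization and (10), each $z\in Z$ sums to zero on every block of nonconstant entries. The constant entries form at most one further block. The sum of $z$ there is also zero, since its total sum is zero.

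Hence $\Pi\mathbf 1_B\in W$ for every block $B$. So $W=W_{\mathcal P}$ and $U=A^{-1}W_{\mathcal P}$, which also proves (ii). ∎

### B.3 Generic data

Assume (G1)–(G3). Call $\alpha$ *bad for $\mathcal P$* if $0\ne W_{\mathcal P}\ne V$ and some $\theta_0$ satisfies the conclusions of Lemma 4 with this partition. We show that each partition has at most one bad value.

Fix a block $B$ of $\mathcal P$ with $\Pi\mathbf 1_B\ne0$, and put $u=A^{-1}\Pi\mathbf 1_B$. By (G3), $u$ has no zero entry. By Lemma 4(ii), $\ln\pi-\ln|u|$ is constant on blocks for $\pi\in\pi(X)$. Therefore

$$X=\Pi\ln|u|+W_{\mathcal P}.$$

The right side depends on neither $\alpha$ nor $\theta_0$.

Suppose $\alpha\ne\alpha'$ are both bad for $\mathcal P$. For any $\pi\in\pi(X)$, put $v=\Pi(D_0\pi D)$. By Lemma 4(i), both $v/\alpha$ and $v/\alpha'$ lie in $X$. Their difference lies in $W_{\mathcal P}$, so $v\in W_{\mathcal P}$ and $X=W_{\mathcal P}$. Then $0\in X$, and we may take $\pi=\pi(0)=\mu_0\mu^\top$. This gives $\Pi(D_0\mu_0\mu^\top D)\in W_{\mathcal P}$, contradicting (G2).

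Let $\mathcal E_2$ consist of $\mathcal E_1$ and the bad values of all partitions. It is finite. If $\alpha\notin\mathcal E_2$ and $\theta_0$ is not critical, then $X$ contains a line. By Lemma 4 and the choice of $\alpha$, $X=V$.

Lemma 3 now shows that each critical point with $V^u\ne0$ is the limit with probability zero. By Proposition 1(a) and (b), the iterates converge almost surely and linearly to a point with $H\succ0$. Applying (G2) to the partition with one block gives $g(0)\ne0$, so the uniform coupling is not critical.

It remains to show that each of the finitely many genericity conditions holds outside the zero set of a nonzero polynomial. The product of these polynomials then serves for all of them.

*Condition (G1).* Let $C_0$ and $C$ be the compressions of $D_0$ and $D$ to zero-sum vectors, so that $Av=C_0vC$. The map $D_0\mapsto C_0$ is a linear bijection from symmetric matrices with zero diagonal onto symmetric operators on $\mathbf 1^\perp$. Indeed, the dimensions agree, and a matrix $a\mathbf 1^\top+\mathbf 1a^\top$ with zero diagonal is zero. The same holds for $D$. Thus $\det A$ is a nonzero polynomial.

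*Condition (G2).* The map $D_0\mapsto D_0\mu_0$ is onto $\mathbb R^{n_0}$. To see this, let $a$ be orthogonal to its image. Then $a_i/\mu_{0i}+a_j/\mu_{0j}=0$ for all $i\ne j$, which forces $a=0$ because $n_0\ge3$. The same holds for $D$. If $W_{\mathcal P}\ne V$, choose a nonzero $z\in V$ orthogonal to it. Then $(D_0\mu_0)^\top z(D\mu)$ is a nonzero polynomial, and the condition holds for $\mathcal P$ wherever this polynomial is nonzero.

*Condition (G3).* For a nonzero $v\in V$, the $(i,j)$ entry of $A^{-1}v$ is $(C_0^{-1}\bar e_i)^\top v\,(C^{-1}\bar e_j)$. Here $\bar e_i$ and $\bar e_j$ are the centered coordinate vectors, which are nonzero. A scaled reflection takes any nonzero vector to any other. So $C_0^{-1}\bar e_i$ and $C^{-1}\bar e_j$ can be arbitrary nonzero zero-sum vectors, and the entry is not identically zero. Multiplying it by $\det A$ gives a nonzero polynomial. ∎

## C Proof of Proposition 3

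Write $T=T_1$. On $P\times P$, define the symmetric function

$$G(\pi,\pi')=-\langle\pi,D_0\pi'D\rangle+\alpha\sum_{ij}\pi_{ij}\ln\pi_{ij}+\alpha\sum_{ij}\pi'_{ij}\ln\pi'_{ij}.$$

Its critical points are the pairs with $T(\theta)=\theta'$ and $T(\theta')=\theta$. By Lemma 1, there are finitely many for each $\alpha$. They are all nondegenerate when $\alpha$ lies outside a finite set $\mathcal E_3$.

The coupling $\pi_{k+1}$ is the minimizer of $G(\cdot,\pi_k)$. Hence

$$G(\pi_{k-1},\pi_k)-G(\pi_k,\pi_{k+1})=\alpha\,\mathrm{KL}(\pi_{k-1}|\pi_{k+1})\ge\tfrac\alpha2\|\pi_{k+1}-\pi_{k-1}\|_1^2.$$

Since $G$ is bounded below and $T$ has bounded image, $\theta_{k+2}-\theta_k\to0$. As in §A.2, the even iterates converge to one of the finitely many fixed points of $T^2$. The odd iterates converge to its image under $T$.

At a critical pair, write $M=M(\pi)$ and $\widetilde M=M(\pi')$. Then

$$(T^2)'(\theta)=\alpha^{-2}A\widetilde M^{-1}AM^{-1}.$$

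This operator is similar to a positive semidefinite one, so it is diagonalizable with nonnegative eigenvalues. The Hessian of $G$ is

$$\begin{pmatrix}\alpha M&-A\\-A&\alpha\widetilde M\end{pmatrix},$$

and the Schur complement of its lower right block is $\alpha\big(\mathrm{Id}-(T^2)'(\theta)\big)M$. For $\alpha\notin\mathcal E_3$, it follows that $1$ is not an eigenvalue of $(T^2)'(\theta)$. Lemma 2 then applies to the map $\mathrm{id}-T^2$ with $I=\{1\}$, and gives linear convergence.

The case $\eta=1$ of §A.4 applies equally to $T^2$. For almost every initial guess, all eigenvalues of $(T^2)'$ at the limit therefore lie in $[0,1)$. If $\theta\ne\theta'$, the limit is an attracting two-cycle. If $\theta=\theta'$, the eigenvalues of $T'$ lie in $(-1,1)$. Those of $g'=\mathrm{Id}-T'$ are then positive, and (3) gives $H\succ0$. ∎
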